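\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Short proofs for a ``quasidifferentiable'' inclusion]{Short proofs for a ``quasidifferentiable'' differential inclusion with coordinatewise right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper concerns a boundary value problem for a differential inclusion whose right-hand side is a product of compact intervals. The support function of each interval is a sum of maxima and minima of finitely many continuously differentiable functions. Fominyh reduced this problem to minimizing a residual functional, and showed that the functional is quasidifferentiable and that its minimizers satisfy a pointwise inclusion. We give a short self-contained proof of both statements, with the same formulas and without the assumption that the active functions switch finitely many times. The proof rests on an identity for the squared distance to an interval and on one localization lemma. No measurable selection has to be constructed. We also give a short proof of the ``weak'' convergence of the descent method with $\delta$-active functions, for fixed $\delta>0$ and uniformly bounded iterates and directions. It allows maxima and minima to be present together.
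\end{abstract}

\maketitle

\section{Introduction}

A differential inclusion describes a system whose velocity is only known to lie in a set depending on the state. In the inclusions treated here each coordinate of the velocity lies in a compact interval, and the support function of this interval is a sum of maxima and minima of smooth functions. One seeks a trajectory with given boundary values that stays on a given surface. Sliding modes, dry friction and nonsmooth bounds on controls lead to such problems, see \cite[Section 5]{F}.

Fominyh has developed a variational approach to these problems, in which the trajectory and its derivative are varied separately and all constraints are collected in one residual functional \cite{Fdisc,Fcocv,F}. The central result of \cite{F}, its Theorems 4.2 and 4.3, is that this functional is quasidifferentiable, with a quasidifferential given pointwise in time, and that the minimum condition is therefore pointwise as well.

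The proof in \cite{F} has several layers. The integrand is differentiated by checking the four hypotheses of a theorem on optimal value functions from \cite{BS}, and the case of zero distance is treated separately. The time interval is assumed to split into finitely many pieces with fixed active functions. The passage to the integral is taken from \cite[Theorem 5.2]{Fq}, which uses upper semicontinuity of set-valued mappings, Filippov's selection lemma and a separate proof of weak closedness. Finally an abstract minimum condition is applied. Much more general integrands are covered by Dolgopolik \cite{D1,D2}, whose theorems already need no splitting of the interval. The proof in \cite{D2} uses codifferentials, a mean value theorem for them, and again Filippov's theorem.

Our proof has two ingredients. First, the unit sphere of the real line has only two points, so the squared distance to an interval is a sum of two squared positive parts. The ordinary chain rule then differentiates the integrand at all points at once. Second, an inequality between integrals of support functions implies a pointwise inclusion (Lemma \ref{loc}). This lemma is used twice: it identifies the quasidifferential supplied by the Hahn--Banach theorem, and it gives the minimum condition. In this way we obtain Theorems \ref{qd} and \ref{min}, which contain the theorems of \cite{F} with the same numbers, and none of the tools in the previous paragraph is needed.

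We also shorten the proof of ``weak'' convergence of the descent method, for a fixed tolerance $\delta>0$ and uniformly bounded iterates and directions. In \cite[Theorem 6.3]{F} it is proved for the integral of a maximum function, by contradiction and with six cases. In \cite[Theorem 6.4]{F} it is stated for support functions containing only minima. Here one estimate gives the first result and the second, the latter with maxima and minima present together.

The problem, the functional, the formulas and the method are due to Fominyh; our contribution is the shorter argument. Its tools are classical. Squared positive parts are the usual smooth exterior penalties \cite{FM}. Duality between sublinear functionals and convex compact sets underlies quasidifferential calculus \cite{DR}, and the pointwise description of subgradients of convex integral functionals is known from \cite{R}. Nearly active functions come from \cite{DM}, and linearizing the subtracted term is the usual device of d.c.\ programming \cite{PL}. A convergence theory for the related method of codifferential descent is given in \cite{D3}.

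\section{Basic definitions and notation}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\mathbf e_i$ for the standard basis vectors, and $\lambda^+=\max\{\lambda,0\}$. The support function of a nonempty convex compact set $U$ is $c(U,d)=\max_{v\in U}\langle v,d\rangle$. It is continuous and sublinear in $d$, and it respects sums and nonnegative multiples of sets. One has $U\subset V$ if and only if $c(U,\cdot)\le c(V,\cdot)$.

Let $C_n[0,T]$ and $P_n[0,T]$ consist of the continuous and of the bounded piecewise continuous functions $[0,T]\to\R^n$, respectively. The space $X=C_n[0,T]\times P_n[0,T]$ carries the $L^2$ norm $\|\cdot\|$. It is dense in $L^2_{2n}[0,T]$, so we identify $X^*$ with $L^2_{2n}[0,T]$ through $v(\eta)=\int_0^T\langle v(t),\eta(t)\rangle\,dt$. By $Y\supset X$ we denote the space of bounded measurable functions $[0,T]\to\R^{2n}$.

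The directional derivative of a function or a functional $\Phi$ is
\[
\Phi'(y;\eta)=\lim_{\alpha\downarrow0}\frac{\Phi(y+\alpha\eta)-\Phi(y)}{\alpha}.
\]
A functional $\Phi$ is \emph{quasidifferentiable} at $y\in X$ if there are convex weakly$^*$ compact sets $\underline\partial\Phi(y),\overline\partial\Phi(y)\subset X^*$, a subdifferential and a superdifferential, such that
\[
\Phi'(y;\eta)=\max_{v\in\underline\partial\Phi(y)}v(\eta)+\min_{w\in\overline\partial\Phi(y)}w(\eta)\qquad\text{for all }\eta\in X.
\]

We use the following textbook fact. Let $N$ be a sublinear functional on $X$ with $N\le C\|\cdot\|$, and let $M(N)=\{v\in X^*\mid v\le N\}$. Then
\begin{equation}\label{HB}
M(N)\text{ is convex and weakly$^*$ compact},\qquad N(\eta)=\max_{v\in M(N)}v(\eta).
\end{equation}
Indeed, $M(N)$ is a weakly$^*$ closed convex subset of a ball, so the Banach--Alaoglu theorem applies. The maximum is attained at a Hahn--Banach extension of the linear form $\lambda\eta\mapsto\lambda N(\eta)$.

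A \emph{max-function} is a function $u=\max_p u_p$ on $\R^{2n}$, where the $u_p$ are finitely many continuously differentiable functions. It is Lipschitz on bounded sets. An index $p$ is \emph{active} at $y$ if $u_p(y)=u(y)$. Near $y$ only these indices can attain the maximum, and their functions share the same value at $y$. Hence
\begin{equation}\label{maxder}
u'(y;d)=c(\partial u(y),d),\qquad \partial u(y):=\co\{\nabla u_p(y)\mid p\text{ is active at }y\}.
\end{equation}
As a limit of difference quotients, this is a Borel function of $(y,d)$. A finite sum of max-functions is a max-function indexed by tuples, and by \eqref{maxder} the sets $\partial u$ of the summands add.

\section{Statement of the problem and its variational form}\label{stat}

The problem of \cite{F} is to find $x\in C_n[0,T]$ with $\dot x\in P_n[0,T]$ such that
\begin{gather*}
\dot x_i(t)\in F_i(x(t)),\quad i=1,\dots,n,\qquad e(x(t))=0,\qquad t\in[0,T],\\
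x(0)=x_0,\qquad x_j(T)=x_{Tj},\quad j\in J\subset\{1,\dots,n\}.
\end{gather*}
The following assumptions, which are those of \cite[Section 3]{F}, are in force in Sections \ref{stat}--\ref{meth}. The vector-function $e$ is continuously differentiable. Each $F_i(x)\subset\R$ is a nonempty compact interval. For $\psi$ in the unit sphere $\{-1,1\}$ of $\R$,
\begin{equation}\label{supp}
c(F_i(x),\psi)=\sum_{j=1}^r\max_q\,\psi f_{ijq}(x)+\sum_{j=1}^s\min_p\,g_{ijp}(x,\psi),
\end{equation}
where $p,q$ run over finite sets and $f_{ijq}$, $g_{ijp}(\cdot,\psi)$ are continuously differentiable. Either sum may be empty. We do not need to assume that a solution exists.

Write $y=(x,z)$, both for points of $\R^{2n}$ and for elements of $Y$; the variable $z$ stands for the velocity. Put
\[
\ell_{i\psi}(y)=\psi z_i-c(F_i(x),\psi),\qquad
h_i(y)=\max_{\psi=\pm1}\ell_{i\psi}^+(y),\qquad
H(y)=\frac12\sum_{i=1}^nh_i^2(y).
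\]
Thus $h_i$ is the distance from $z_i$ to $F_i(x)$. For $y\in Y$ introduce the residuals
\[
\rho(t)=x(t)-x_0-\int_0^tz(\tau)\,d\tau,\qquad \kappa_j=x_{0j}+\int_0^Tz_j(t)\,dt-x_{Tj}
\]
and the functionals
\[
\varphi(y)=\int_0^TH(y(t))\,dt,\qquad
Q(y)=\frac12\sum_{j\in J}\kappa_j^2+\frac12\int_0^T\big(|e(x(t))|^2+|\rho(t)|^2\big)\,dt.
\]
The functional to be minimized is
\[
I=\varphi+Q;
\]
in the notation of \cite{F}, $Q=\chi+\omega+\upsilon$. It is nonnegative, and its zeros in $X$ are the pairs $(x,\dot x)$ in which $x$ solves the problem.

\section{Minimum conditions for the functional $I$}

We begin with the smooth part. Define $\nabla Q(y)\in Y$ by
\[
\nabla Q(y)(t)=\Big(\rho(t)+e'(x(t))^{\top}e(x(t)),\ \ \sum_{j\in J}\kappa_j\mathbf e_j-\int_t^T\rho(\tau)\,d\tau\Big).
\]
Then
\begin{equation}\label{Q}
Q(y+\alpha\eta)=Q(y)+\alpha\int_0^T\langle\nabla Q(y)(t),\eta(t)\rangle\,dt+o(\alpha),
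\end{equation}
uniformly over uniformly bounded sets of $y,\eta\in Y$. For the terms with $\rho$ and $\kappa_j$, which are affine in $y$, expand the squares and change the order of integration. For the remaining term use the uniform continuity of the gradient of $|e|^2$ on bounded sets.

Now consider the integrand $H$. Since
\[
\ell_{i,1}(y)+\ell_{i,-1}(y)=\min F_i(x)-\max F_i(x)\le0,
\]
at most one of the two numbers $\ell_{i,\pm1}(y)$ is positive. Therefore
\begin{equation}\label{key}
H=\frac12\sum_{i,\psi}\big(\ell_{i\psi}^+\big)^2,
\end{equation}
where the sum is over $i=1,\dots,n$ and $\psi=\pm1$. By \eqref{supp}, $\ell_{i\psi}=a_{i\psi}-b_{i\psi}$ is the difference of the max-functions
\[
a_{i\psi}(y)=\sum_{j=1}^s\max_p\big(-g_{ijp}(x,\psi)\big),\qquad
b_{i\psi}(y)=-\psi z_i+\sum_{j=1}^r\max_q\,\psi f_{ijq}(x).
\]
The function $\frac12(\lambda^+)^2$ has the continuous derivative $\lambda^+$. So $H$ is Lipschitz on bounded sets, and the chain rule and \eqref{maxder} give, at every point,
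\begin{equation}\label{Hder}
H'(y;d)=c(A(y),d)-c(B(y),d),
\end{equation}
where
\begin{equation}\label{AB}
A(y)=\sum_{i,\psi}\ell_{i\psi}^+(y)\,\partial a_{i\psi}(y),\qquad
B(y)=\sum_{i,\psi}\ell_{i\psi}^+(y)\,\partial b_{i\psi}(y).
\end{equation}

These are the sets used in \cite{F}. Indeed, let $\psi_i^*$ maximize $\ell_{i\psi}(y)$. The weight $\ell_{i\psi}^+(y)$ equals $h_i(y)$ for $\psi=\psi_i^*$ and vanishes for the other sign. Hence
\begin{align*}
A(y)&=\sum_{i=1}^nh_i(y)\sum_{j=1}^s\co\big\{(-\nabla_xg_{ijp}(x,\psi_i^*),0)\big\},\\
-B(y)&=\sum_{i=1}^nh_i(y)\Big(\psi_i^*\mathbf e_{n+i}+\sum_{j=1}^r\co\big\{(-\psi_i^*\nabla f_{ijq}(x),0)\big\}\Big),
\end{align*}
with convex hulls over the indices $p$ and $q$ that attain the corresponding minimum and maximum in \eqref{supp}. In the notation of \cite{F}, $A=\frac12\underline\partial h^2$ and $-B=\frac12\overline\partial h^2$.

The next lemma is the fundamental lemma of the calculus of variations, written for sets.

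\begin{lmm}\label{loc}
Let $U(t),V(t)\subset\R^{2n}$ be nonempty convex compact sets such that $c(U(t),d)$ and $c(V(t),d)$ are integrable over $[0,T]$ for every $d$. Suppose that
\[
\int_0^Tc(U(t),\eta(t))\,dt\le\int_0^Tc(V(t),\eta(t))\,dt
\]
whenever $\eta(t)=\theta(t)d$ with $d\in\R^{2n}$ and a continuous function $\theta\ge0$. Then $U(t)\subset V(t)$ for almost all $t$.
\end{lmm}

\begin{proof}
For fixed $d$ the function $c(V(t),d)-c(U(t),d)$ has a nonnegative integral against every continuous $\theta\ge0$, so it is nonnegative almost everywhere. Outside a single null set this holds for all rational $d$, and then for all $d$ by continuity.
\end{proof}

\begin{thrm}\label{qd}
Under the assumptions of Section \ref{stat}, the functional $\varphi$ is quasidifferentiable at every $y\in X$, with
\begin{align*}
\underline\partial\varphi(y)&=\{v\in L^\infty_{2n}[0,T]\mid v(t)\in A(y(t))\text{ for almost all }t\},\\
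\overline\partial\varphi(y)&=\{w\in L^\infty_{2n}[0,T]\mid w(t)\in-B(y(t))\text{ for almost all }t\}.
\end{align*}
\end{thrm}

\begin{proof}
Let $\eta\in X$. Since $y$ and $\eta$ are bounded, the difference quotients of $H$ at $y(t)$ in the direction $\eta(t)$ are bounded uniformly in $t$ and $\alpha\in(0,1]$. Dominated convergence and \eqref{Hder} give
\begin{equation}\label{phider}
\varphi'(y;\eta)=N_A(\eta)-N_B(\eta),\qquad N_A(\eta):=\int_0^Tc\big(A(y(t)),\eta(t)\big)\,dt,
\end{equation}
with $N_B$ defined likewise. The functionals $N_A$ and $N_B$ are sublinear. They are at most $C\|\eta\|$, because the sets $A(y(t))$ and $B(y(t))$ are uniformly bounded. By \eqref{HB}, $\varphi$ is quasidifferentiable with subdifferential $M(N_A)$ and superdifferential $-M(N_B)$.

It remains to identify these sets. If $v\in X^*$ and $v(t)\in A(y(t))$ almost everywhere, then $v\le N_A$ by integration. Conversely, if $v\le N_A$, then Lemma \ref{loc} with $U(t)=\{v(t)\}$ and $V(t)=A(y(t))$ gives $v(t)\in A(y(t))$ almost everywhere; in particular $v\in L^\infty_{2n}[0,T]$. The same argument applies to $B$.
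\end{proof}

Changing $v$ and $w$ on a null set, one may replace ``almost all $t$'' by ``all $t$'', as in \cite{F}. By \eqref{Q}, the functional $I$ is also quasidifferentiable, and its pointwise subdifferential and superdifferential are
\[
\underline\partial\mathcal I(y,t)=A(y(t))+\nabla Q(y)(t),\qquad \overline\partial\mathcal I(y,t)=-B(y(t)).
\]

\begin{thrm}\label{min}
Under the assumptions of Section \ref{stat}, every local or global minimizer $y^*$ of $I$ on $X$ satisfies
\begin{equation}\label{cond}
-\overline\partial\mathcal I(y^*,t)\subset\underline\partial\mathcal I(y^*,t)\qquad\text{for almost all }t\in[0,T].
\end{equation}
A point $y^*$ that satisfies \eqref{cond} and $I(y^*)=0$ is a global minimizer.
\end{thrm}

\begin{proof}
At a minimizer $I'(y^*;\eta)\ge0$ for all $\eta\in X$. By \eqref{Q} and \eqref{phider}, this gives the hypothesis of Lemma \ref{loc} for $U(t)=B(y^*(t))$ and $V(t)=\underline\partial\mathcal I(y^*,t)$, and \eqref{cond} follows. The last assertion holds because $I\ge0$.
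\end{proof}

\section{The $\delta$-quasidifferential descent method}\label{meth}

Fix $\delta>0$. For a max-function $u=\max_pu_p$, call an index $p$ \emph{$\delta$-active} at $y$ if $u(y)-u_p(y)\le\delta$, and put
\[
\partial_\delta u(y)=\co\{\nabla u_p(y)\mid p\text{ is $\delta$-active at }y\}.
\]
Each index is $\delta$-active on a closed set, so $c(\partial_\delta u(y),d)$ is a Borel function of $(y,d)$. Let $A_\delta(y)$ be defined by \eqref{AB} with $\partial_\delta a_{i\psi}$ in place of $\partial a_{i\psi}$.

One step of the method for the functional $I$ is as follows. Given $y_k$, put
\[
V_k(t)=A_\delta(y_k(t))+\nabla Q(y_k)(t).
\]
Take a point $w_k(t)$ of the polytope $B(y_k(t))$ farthest from $V_k(t)$, let $v_k(t)$ be its projection onto $V_k(t)$, and set
\begin{equation}\label{dir}
G_k(t)=w_k(t)-v_k(t).
\end{equation}
Then $y_{k+1}=y_k+\gamma_kG_k$, where $\gamma_k$ minimizes the functional along this ray, over $\gamma\ge0$ or over a fixed interval $[0,\overline\gamma]$. The directions may be discontinuous, so we work in $Y$.

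For a functional $\Phi$ and infinite sequences $y_k,G_k\in Y$ we shall use only two properties:
\begin{itemize}
\item[(a)] $y_k(t)$ and $G_k(t)$ are bounded uniformly in $k$ and $t$;
\item[(b)] there is $\overline\gamma>0$ such that $\Phi(y_{k+1})\le\Phi(y_k+\alpha G_k)$ for all $k$ and all $\alpha\in[0,\overline\gamma]$.
\end{itemize}
Property (a) is the assumption of \cite[Theorem 6.3]{F}. Property (b) follows from the choice of $\gamma_k$, whatever the directions are.

\begin{lmm}\label{est}
Let $u$ be a max-function. As $\alpha\downarrow0$, uniformly for $y,d$ in bounded subsets of $\R^{2n}$,
\[
\alpha\,c(\partial u(y),d)+o(\alpha)\le u(y+\alpha d)-u(y)\le\alpha\,c(\partial_\delta u(y),d)+o(\alpha).
\]
\end{lmm}

\begin{proof}
The gradients are uniformly continuous on bounded sets, so
\[
D_p:=u_p(y+\alpha d)-u_p(y)=\alpha\langle\nabla u_p(y),d\rangle+o(\alpha)
\]
uniformly. If $p$ is active at $y$ and $q$ is active at $y+\alpha d$, then
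\[
D_p\le u(y+\alpha d)-u(y)\le D_q,\qquad u(y)-u_q(y)\le D_q-D_p=O(\alpha).
\]
Maximizing over the active $p$ gives the lower bound. The last inequality shows that $q$ is $\delta$-active at $y$ once $\alpha$ is below a threshold independent of $y$ and $d$. This gives the upper bound.
\end{proof}

As in \cite{F}, we first treat a model functional.

\begin{thrm}\label{model}
Let $\xi$ be a max-function and $\Phi(y)=\int_0^T\xi(y(t))\,dt$. If $\delta>0$ and \textup{(a)}, \textup{(b)} hold, then
\[
\liminf_{k\to\infty}\Psi_k\ge0,\qquad\text{where }\ \Psi_k=\int_0^Tc\big(\partial_\delta\xi(y_k(t)),G_k(t)\big)\,dt.
\]
\end{thrm}

\begin{proof}
Integrate the upper bound of Lemma \ref{est}. By (a) and (b),
\begin{equation}\label{step}
\Phi(y_{k+1})-\Phi(y_k)\le\alpha\Psi_k+o(\alpha)\qquad\text{uniformly in }k.
\end{equation}
The sequence $\Phi(y_k)$ is bounded by (a) and nonincreasing by (b), so the left-hand side tends to zero. Take the lower limit in $k$, divide by $\alpha$, and let $\alpha\downarrow0$.
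\end{proof}

This proves \cite[Theorem 6.3]{F}. We return to the differential inclusion, with both sums in \eqref{supp} allowed.

\begin{thrm}\label{conv}
Under the assumptions of Section \ref{stat}, let $\delta>0$ and let \textup{(a)}, \textup{(b)} hold for $\Phi=I$. Then $\liminf_{k\to\infty}\Psi_k\ge0$, where now
\[
\Psi_k=\int_0^T\Big[c\big(V_k(t),G_k(t)\big)-c\big(B(y_k(t)),G_k(t)\big)\Big]\,dt.
\]
If in addition the directions satisfy \eqref{dir}, then $\|G_k\|\to0$.
\end{thrm}

\begin{proof}
The derivative of $\frac12(\lambda^+)^2$ is Lipschitz, and the $\ell_{i\psi}$ are Lipschitz on bounded sets. Hence \eqref{key} gives, uniformly for bounded $y$ and $d$,
\begin{align*}
H(y+\alpha d)-H(y)&=\sum_{i,\psi}\ell_{i\psi}^+(y)\big(\ell_{i\psi}(y+\alpha d)-\ell_{i\psi}(y)\big)+O(\alpha^2)\\
&\le\alpha\big[c(A_\delta(y),d)-c(B(y),d)\big]+o(\alpha).
\end{align*}
In the second line we applied the upper bound of Lemma \ref{est} to $a_{i\psi}$ and the lower bound to $b_{i\psi}$. Integrating and adding \eqref{Q}, we obtain \eqref{step} for $\Phi=I$, and the first assertion follows as before.

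Under \eqref{dir}, the projection property gives $c(V_k,G_k)=\langle v_k,G_k\rangle$ at each $t$, while $c(B(y_k),G_k)\ge\langle w_k,G_k\rangle$. Thus $\Psi_k\le-\|G_k\|^2$, and the second assertion follows from the first.
\end{proof}

Under \eqref{dir}, $|G_k(t)|$ is the Hausdorff deviation of $B(y_k(t))$ from $V_k(t)$. So the second assertion says that the violation of condition \eqref{cond}, with $A_\delta$ in place of $A$, tends to zero in $L^2$. Convergence of the points $y_k$ is not asserted.

\begin{rmrk}
For $r=0$, Theorem \ref{conv} gives \cite[Theorem 6.4]{F}, which we read as retaining assumption (a) from the model case. No splitting of $[0,T]$ is required. If $\delta$-activity is tested in each of the $s$ minima separately, the sets $A_\delta$ can only grow and the proof is unchanged.

Remark 6.5 of \cite{F} asks for a common treatment of the cases $r=0$ and $s=0$. Theorem \ref{conv} provides one under assumption (a). The result for $s=0$ quoted in \cite[Theorem 6.2]{F} from \cite{Fcocv} has different hypotheses, including $L^2$-bounded level sets and a Lipschitz condition on gradients, and we do not reprove it in that form.
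\end{rmrk}

\section{Examples}

The first example has infinitely many switchings. The second shows that the coordinatewise structure behind \eqref{key} is needed for the formulas themselves, and not only for our proof.

\begin{xmpl}
Let $n=1$, $T=1$ and $F(x)=[-|x|,|x|]$, so that $c(F(x),\psi)=\max\{\psi x,-\psi x\}$. Take $z\equiv1$ and any continuous $x$ with $|x(t)|<1$. Formula \eqref{phider} becomes
\[
\varphi'(y;\eta)=\int_{\{x\ne0\}}(1-|x|)(\eta_2-\eta_1\sgn x)\,dt+\int_{\{x=0\}}(\eta_2-|\eta_1|)\,dt.
\]
It holds whatever the zero set of $x$ is. In particular it applies to $x(t)=\frac12t\sin(1/t)$, $x(0)=0$, for which no finite splitting with fixed active functions exists.
\end{xmpl}

\begin{xmpl}
Let $n=2$ and let $F(x)$ be the segment with endpoints $\pm(1,-x_1)$, which is not a product of intervals when $x_1\ne0$. For $\psi\in\R^2$,
\[
c(F(x),\psi)=\max\{\psi_1-x_1\psi_2,\ -\psi_1+x_1\psi_2\}.
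\]
Take $z=(0,1)$. At $x_1=0$ the distance from $z$ to $F(x)$ is $1$, and $\langle z,\psi\rangle-c(F(x),\psi)=\psi_2-|\psi_1|$ has the unique maximizer $\psi^*=(0,1)$ on the unit circle. Both functions under the maximum are active there, with $x_1$-derivatives $-1$ and $1$. The analogue of \eqref{Hder} would therefore give the value $-1$ for the derivative of half the squared distance in the direction of increasing $x_1$. But half the squared distance equals $1/(2(1+x_1^2))$, whose derivative at zero is $0$. Thus, when maxima are present, uniqueness of $\psi^*$ alone does not extend the formulas to general convex sets (compare \cite[Remark 5.1]{F}).
\end{xmpl}

\end{document}
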